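# Decoupled budget allocation is nearly optimal for risk measures requiring two-stage simulation optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much simulation a risk measure requires when the performance in each scenario is the optimal value of a simulation optimization problem. Scenarios are i.i.d. black boxes in unlimited supply, decisions are countable, and the simulator is arbitrary apart from a total boundedness condition. Our main result is a decoupling theorem for two convex families of scenario laws. Suppose that each pair of laws, one from each family, can be separated with budget $T$ and error probability $\delta<1/4$ by a fully sequential procedure designed for that pair. Then a single procedure that handles every scenario on its own separates the entire families with budget $3T$ and error probability $4\delta$. For every convex family, this yields the minimax errors of estimating an exceedance probability and of selecting a first-stage design, up to absolute constants. For the value-at-risk and conditional value-at-risk of a bounded performance, it yields the budget up to logarithmic factors and a constant factor in accuracy. Under a linear margin condition, and with known scenario-dependent offsets allowed, the budget for the probability has a closed form in terms of the cost of one threshold test.

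*Keywords:* Simulation; Two-stage simulation optimization; Risk measure; Computing budget allocation; Minimax theory

## 1. Introduction

Many risk assessments ask how a system will fare once its operator has made the best available response. Consider a port exposed to storms. A scenario $\omega$ describes the damage, a decision $x$ is a recovery plan, and the expected throughput $Y(x;\omega)$ is available only through stochastic simulation. The best achievable performance is

$$Y^*(\omega)=\sup_{x\in X}Y(x;\omega). \tag{1}$$

If scenarios have law $\nu$ and the required throughput is $\alpha_0$, the resilience of the port is

$$P^*(\nu)=\nu\{\omega:Y^*(\omega)>\alpha_0\}. \tag{2}$$

Wang, Xu, Hu, & Chen (2023) studied (2) with finitely many scenarios and decisions. Their procedure, OCBA-2S, compares all scenarios before each replication and is shown to be consistent. They observed that the second stage only has to settle on which side of $\alpha_0$ the optimal value lies. They left open the balance between scenarios and decisions in an infinite scenario space, value-at-risk (VaR), conditional value-at-risk (CVaR), chance constraints, and the choice of a first-stage design.

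Two questions underlie that list. How much can be gained by coordinating the scenarios? How does the difficulty of problem (1) translate into the budget for (2)?

Without the inner optimization, (2) is a nested simulation problem. Accuracy $\varepsilon$ costs order $\varepsilon^{-3}$ with equal allocation (Gordy & Juneja, 2010), about $\varepsilon^{-5/2}$ with sequential allocation (Broadie, Du, & Moallemi, 2011), and order $\varepsilon^{-2}\log^2(1/\varepsilon)$ with adaptive multilevel sampling (Giles & Haji-Ali, 2019). Elfverson, Hellman, & Målqvist (2016) and Haji-Ali, Spence, & Teckentrup (2022) treat other hierarchies of inner approximations. These are upper bounds for particular algorithms.

Lower bounds have been studied for one Bernoulli or Gaussian mean per scenario. See Lee & Valiant (2021), Wang, Baharav, Han, Jiao, & Tse (2022), and Nguyen (2027), who also discusses related preprints of Dewasurendra. Their hard instances are tailored to those output laws. We borrow from this work the use of perturbations at several scales, and Lee and Valiant's reduction of interleaved sampling to a single stream.

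Our method is convex duality. For a fixed statistical experiment, two-point lower bounds are tight for tests between convex sets and for linear functionals (Le Cam, 1973; Donoho & Liu, 1991; Goldenshluger, Juditsky, & Nemirovski, 2015; Polyanskiy & Wu, 2019). Here the experiment is itself designed sequentially, and scenarios can be revisited. Hayashi (2009) showed that adaptivity does not improve the error exponent for two memoryless channels.

Closest to our argument are Ben-David & Blais (2020) and Bassilakis et al. (2020), who construct hard input distributions in Boolean query complexity. Their setting corresponds to the families of all laws on two disjoint sets, whereas risk estimation requires general convex families, which may share their supports. Our product martingale is in the spirit of Drucker (2012).

We obtain three results in the model of Section 2, under its total boundedness assumption.

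1. **Decoupling (Theorem 4.3).** For any two convex families of scenario laws, such as the two sides of a chance constraint, coordination across scenarios can at most double the worst-case error exponent. At finite budgets, a procedure with budget $T$ and error probability $\delta<1/4$ can be replaced by a decoupled one with budget $3T$ and error probability $4\delta$. This holds even against procedures that are told which two laws they face.
2. **Minimax errors (Theorems 4.5 and 4.6).** For every convex family, a quantity defined by experiments on one scenario gives the minimax errors of estimating (2) and of selecting among $K$ designs, up to absolute constants. For VaR and CVaR of a bounded performance, the two-point bound is tight up to logarithmic factors in the budget and a constant factor in accuracy.
3. **A closed form (Theorem 4.8).** Let $D(h)$ be the cost of one threshold test with resolution $h$. Allow known scenario-dependent offsets, and suppose $\nu\{|Y^*-\alpha_0|\le t\}\le t$ for all $t$. Up to a constant factor in $\varepsilon$, the optimal budget for accuracy $\varepsilon$ and failure probability $\delta\le1/8$ is
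$$B(\varepsilon,\delta)=\frac{\log(1/\delta)}{\varepsilon^2}\Big(\int_\varepsilon^1\sqrt{D(h)}\,dh\Big)^2. \tag{3}$$
This holds for each individual class of second-stage problems.

The lower bounds concern black-box scenarios in unlimited supply. They do not cover a short fixed list of scenarios, or metamodels that exploit smoothness in observed risk factors.

Section 2 sets up the model, and Section 3 describes the procedures. Section 4 contains the analysis, Section 5 works out examples, and Section 6 concludes.

## 2. Problem formulation

Let $\Omega$ be a measurable space of scenarios and $X$ a countable set of decisions. A continuous decision space is represented by a countable dense subset. A scenario specifies an entire second-stage problem, including its unknown means and noise laws, and is not observed directly. Two operations are available, each costing one *step*:

- Draw a new independent scenario $\omega\sim\nu$, which reveals a possibly uninformative output with law $R_0(\cdot\mid\omega)$.
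- Simulate a decision $x$ in any scenario already drawn, which gives an output with law $R_x(\cdot\mid\omega)$.

Outputs lie in a standard Borel space and are independent given the scenarios. The kernels $R_x$ and the measurable function $Y^*$ are known, and $\nu$ is unknown. A *procedure* chooses its steps sequentially and may randomize. It has *budget* $T$ if it never takes more than $T$ steps.

**Assumption 1.** For every $\eta>0$ there is a finite measurable partition of $\Omega$ such that, for $\omega,\omega'$ in the same cell and every $x\in X\cup\{0\}$, the total variation distance between $R_x(\cdot\mid\omega)$ and $R_x(\cdot\mid\omega')$ is at most $\eta$.

This holds when $\Omega$ is finite. With uninformative draws, it also holds for Gaussian noise of fixed variance whenever the mean functions form a totally bounded set in the supremum norm. None of our constants depends on the partition.

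A procedure *separates* two laws, or two families, *with error* $\delta$ if it names the correct one with probability at least $1-\delta$ under every law involved.

Let $\rho$ be a risk measure and $\mathcal P$ a family of laws. The minimax error $\varepsilon^*(T,\delta)$ is the infimum of those $\varepsilon$ for which some procedure with budget $T$ satisfies $P_\nu(|\hat\rho-\rho(\nu)|>\varepsilon)\le\delta$ for all $\nu\in\mathcal P$. The least budget that achieves accuracy $\varepsilon$ is $T^*(\varepsilon,\delta)$.

In the selection problem there are $K\ge2$ first-stage designs. Design $k$ has its own scenario law $\nu_k\in\mathcal P$, and all designs share the budget. We define $\varepsilon_K^*(T,\delta)$ in the same way, with loss $\rho(\nu_{\hat k})-\min_k\rho(\nu_k)$.

The closed form concerns the following *margin model*. A scenario is a pair $(\theta,b)$. The hidden problem $\theta$ belongs to a class $\Theta$, has optimal value $v(\theta)$, and determines the laws of all simulation outputs. The offset $b\in\mathbb R$, such as a known cost, is revealed by the draw. The performance is $Y^*=v(\theta)+b$. Write $\Delta=Y^*-\alpha_0$. For a positive random variable $H$, consider the convex family

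$$\mathcal P_H=\{\nu:\ \nu(|\Delta|\le t)\le P(H\le t)\text{ for all }t\ge0\}.$$

If $H$ is uniform on $(0,1/A)$, this family contains every law under which $Y^*$ has density at most $A/2$.

An *$(a,h)$-test* simulates a single problem $\theta$. It answers "high" with probability at least $3/4$ if $v(\theta)\ge a+h$, and with probability at most $1/4$ if $v(\theta)\le a$. Let $D(h)$ be the least positive number of replications with which one algorithm, given $a$ as input, performs this test for all $a$ and $\theta$. Set $D(h)=\infty$ if there is none. The function $D$ is nonincreasing. Put

$$\Psi_H(n)=E\min\big\{1,\sqrt{D(H)/n}\big\}. \tag{4}$$

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 3. Decoupled budget allocation procedures

A *policy* is a procedure that draws exactly one scenario and stops after a bounded number $\tau\ge1$ of steps. A *score* $g$ is a bounded function of the policy's history and random numbers. The following test applies one policy to each scenario independently.

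**Algorithm 1 (Score-sum test).**

> **INPUT:** a policy with $\tau\le m$, a score $g$, a budget $T'$.
>
> **INITIALIZE:** $G=0$.
>
> **LOOP: WHILE** at most $T'-m$ steps have been used **DO** run the policy on a new scenario and add its score to $G$.
>
> **OUTPUT:** "$+$" if $G>0$, and "$-$" otherwise.

To measure what one scenario can reveal, fix two laws $\nu_+,\nu_-$ and put

$$\bar\nu=\tfrac12(\nu_++\nu_-),\qquad \nu_\eta=\bar\nu+\tfrac\eta2(\nu_+-\nu_-),\quad |\eta|\le1.$$

Generate $\omega\sim\bar\nu$ by choosing a fair sign $s$ and then drawing $\omega\sim\nu_s$. For the history $z$ of decisions and outputs in this scenario, let $M(z)=E[s\mid z]$. This function does not depend on how the decisions were chosen, and $1+\eta M(z)$ is the likelihood ratio of $\nu_\eta$ to $\bar\nu$. We write $\bar E$ for expectation under $\bar\nu$.

For an arbitrary procedure, the likelihood factorizes over scenarios. Hence, under $\bar\nu$, the scenarios remain independent given the complete history, and the conditional law of scenario $i$ depends only on its own history $z_i$. Moreover,

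$$\frac{dP_{\nu_\eta}}{dP_{\bar\nu}}=\prod_i(1+\eta M_i),\qquad M_i=M(z_i), \tag{5}$$

where $M_i=0$ for a scenario that is never drawn.

Define the *information rate* of the pair by

$$I(\nu_+,\nu_-)=\sup_{\text{policies}}\frac{\bar E[M^2]}{\bar E[\tau]}\le1.$$

For a convex family $\mathcal P$ and a risk measure $\rho(\nu)=E_\nu\phi$ with $\phi$ bounded and measurable, such as (2), define

$$w(n)=\sup\{\rho(\nu_+)-\rho(\nu_-):\ \nu_\pm\in\mathcal P,\ I(\nu_+,\nu_-)\le1/n\}.$$

Replacing a pair by $(\nu_\eta,\nu_{-\eta})$ preserves $\bar\nu$ and multiplies both $M$ and the difference in $\rho$ by $\eta$. Therefore

$$w(\eta^2n)\le w(n)/\eta,\qquad 0<\eta\le1. \tag{6}$$

The function $\Psi_H$ satisfies the same inequality.

In the margin model we also use an explicit decoupled estimator. It adapts the selective refinement of Elfverson et al. (2016) to tests that can err. Let $q$ be the quantile function of $H$, and set $h_\ell=q(2^{-\ell})$ and $D_\ell=D(h_\ell)$ for $\ell\ge1$.

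**Algorithm 2 (Multilevel screening).**

> **INPUT:** tests attaining $D$, the law of $H$, a parameter $n>0$.
>
> **INITIALIZE:** Let $S=\sum_{\ell\ge1}2^{-\ell}\min\{1,\sqrt{D_\ell/n}\}$. Let $J$ be the least nonnegative integer with $2^{-J}\le2S$. For $1\le j\le J$ put
> $$W_j=\sum_{\ell=1}^j(j-\ell+1)2^{-\ell}D_\ell,\qquad n_j=\Big\lceil S^{-1}\sqrt{n2^{-j}/W_j}\Big\rceil.$$
>
> **SCREEN($j$):** Given a scenario, put $a=\alpha_0-b$. For $\ell=1,\dots,j$, do the following, deciding each test by a majority of $12(j-\ell+1)$ independent runs.
> 1. If the $(a,h_\ell)$-test says "high", return 1.
> 2. If the $(a-h_\ell,h_\ell)$-test says "low", return 0.
>
> Return 0 if no stage has returned.
>
> **LOOP: FOR** $j=1,\dots,J$ **DO** draw $n_j$ new scenarios. Average SCREEN($j$) $-$ SCREEN($j-1$) over them, using fresh replications for each call.
>
> **OUTPUT:** the sum of the $J$ averages.

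## 4. Analysis of the procedures

### 4.1. Decoupling

The first lemma extracts a good one-scenario policy from any successful procedure, however it interleaves its scenarios.

**Lemma 4.1.** *Suppose that a procedure with integer budget $T$ separates $\nu_+$ and $\nu_-$ with error $\delta<1/4$. If $\lambda>0$ and $e^{-2\lambda T}>4\delta(1-\delta)$, then some policy with $\tau\le T$ satisfies*

$$\bar E\big[\sqrt{1-M^2}\,e^{\lambda\tau}\big]\le1. \tag{7}$$

**Proof 4.1.** For a one-scenario history $z$ of $|z|$ steps, put $U(z)=\sqrt{1-M(z)^2}\,e^{\lambda|z|}$. Define $V(z)=U(z)$ when $|z|=T$. For $1\le|z|<T$, define recursively

$$V(z)=\min\Big\{U(z),\ \inf_{x\in X}\bar E[V(z,x,y)\mid z]\Big\},$$

where $y$ is the output of simulating $x$. For the empty history, put $U=V=1$.

Since $X$ is countable, $V$ is measurable and nearly minimizing decisions can be chosen measurably. Thus the mean of $V$ just after the draw equals the infimum of the left side of (7) over policies with $\tau\le T$. Suppose that the lemma fails. This mean is then at least 1.

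Run the given procedure under $\bar\nu$ and follow $\prod_{i=1}^TV(z_i)$ from step to step. A step changes only one factor, and the law of the new output depends only on that scenario's history and the chosen decision. The conditional mean of the new factor is at least the old factor. For a simulation this follows from the recursion, and for a draw it follows from the preceding paragraph.

The product is therefore a bounded submartingale starting at 1. Using $V\le U$ and (5) at termination, we get

$$1\le e^{\lambda T}\,\bar E\prod_i\sqrt{1-M_i^2}=e^{\lambda T}\int\sqrt{dP_{\nu_+}dP_{\nu_-}}.$$

Let $\delta_\pm\le\delta$ be the two error probabilities. Apply the Cauchy–Schwarz inequality on each of the two decision regions. The last integral is at most

$$\sqrt{\delta_+(1-\delta_-)}+\sqrt{\delta_-(1-\delta_+)}\le2\sqrt{\delta(1-\delta)}.$$

This contradicts the choice of $\lambda$. $\square$

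The policy just found depends on the pair. Convexity allows us to replace all of these policies by one.

**Lemma 4.2.** *Let Assumption 1 hold, let $\mathcal P_\pm$ be nonempty convex families, and let $0<\lambda'<\lambda$. Suppose that every pair in $\mathcal P_+\times\mathcal P_-$ admits a policy with $\tau\le m$ satisfying (7). Then there are a policy with $\tau\le m$ and a score such that, for every budget $T'$, Algorithm 1 separates $\mathcal P_+$ and $\mathcal P_-$ with error $e^{-\lambda'(T'-m)}$.*

**Proof 4.2.** Choose $\zeta,\gamma>0$ with $1+3\zeta\le e^{\lambda-\lambda'}$ and $e^{\lambda m}\sqrt{2\gamma+\gamma^2}\le\zeta$. Put $g_0=\frac12\log\frac{2+\gamma}{\gamma}$. Let $\Sigma$ be the set of all policy–score pairs with $\tau\le m$ and $|g|\le g_0$. For $\sigma\in\Sigma$ define

$$\Phi(\sigma;\nu_+,\nu_-)=\tfrac12E_{\nu_+}e^{-g+\lambda\tau}+\tfrac12E_{\nu_-}e^{g+\lambda\tau}.$$

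For a given pair, take its policy and the score $g=\frac12\log\frac{1+\gamma+M}{1+\gamma-M}$. Then

$$\Phi=\bar E\Big[\tfrac12\big((1+M)e^{-g}+(1-M)e^g\big)e^{\lambda\tau}\Big]\le\bar E\Big[\sqrt{(1+\gamma)^2-M^2}\,e^{\lambda\tau}\Big]\le1+\zeta.$$

Take a partition from Assumption 1 with $m\eta e^{g_0+\lambda m}\le\zeta/2$. Replace every scenario by a fixed representative of its cell. The law of a policy's history changes by at most $m\eta$ in total variation, so $\Phi$ changes by at most $\zeta/2$, uniformly in its arguments.

The modified $\Phi$ is the inner product of two finite-dimensional vectors. One lists the cell probabilities of $\nu_+$ and $\nu_-$. The other lists the corresponding expectations at the representatives, and depends only on $\sigma$. Both range over bounded convex sets: the first because $\mathcal P_\pm$ are convex, and the second because a coin toss between two members of $\Sigma$ is again in $\Sigma$.

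The minimax theorem for bilinear functions, applied to the closures, shows that the modified game has a value. Hence $\inf_\sigma\sup_{\nu_\pm}\Phi\le1+2\zeta$, and some $\sigma$ has $\Phi\le1+3\zeta$ for all pairs.

For this $\sigma$ and $s=\pm1$, let $A_s=\sup_{\nu\in\mathcal P_s}E_\nu e^{-sg+\lambda\tau}$. Adding $\frac12\log(A_+/A_-)$ to the score turns both suprema into $\sqrt{A_+A_-}\le\frac12(A_++A_-)\le1+3\zeta$. Since $\tau\ge1$, we obtain

$$E_\nu e^{-sg+\lambda'\tau}\le1\qquad\text{for all }\nu\in\mathcal P_s,\ s=\pm1.$$

Under $\nu\in\mathcal P_s$, the products $\prod_ie^{-sg_i+\lambda'\tau_i}$ over successive scenarios thus form a supermartingale starting at 1. Algorithm 1 stops after boundedly many scenarios, with $\sum_i\tau_i>T'-m$. If it errs, then $sG\le0$, so the product is at least $e^{\lambda'(T'-m)}$. Markov's inequality completes the proof. $\square$

**Theorem 4.3.** *Let Assumption 1 hold, let $\mathcal P_\pm$ be nonempty convex families, let $T$ be a positive integer, and let $0<\delta<1/4$. Suppose that each pair in $\mathcal P_+\times\mathcal P_-$ can be separated with budget $T$ and error $\delta$, by a procedure that may depend on the pair. Then there are one policy and one score such that, for every budget $T'$, Algorithm 1 separates the two families with error*

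$$(4\delta)^{(T'-T)/(2T)}.$$

*In particular, budget $3T$ gives error $4\delta$.*

**Proof 4.3.** Define $\lambda'$ by $e^{-2\lambda'T}=4\delta$, and choose $\lambda>\lambda'$ with $e^{-2\lambda T}>4\delta(1-\delta)$. Apply Lemma 4.1 to every pair, and then Lemma 4.2 with $m=T$. $\square$

Let $\delta_T$ be the best worst-case error attainable by any procedure with budget $T$. Letting $T'\to\infty$ shows that Algorithm 1 attains every error exponent below $\frac12\limsup_T T^{-1}\log(1/\delta_T)$. This applies, for example, to checking a chance constraint, where $\mathcal P_\pm$ are the parts of a convex family on which $P^*\ge p+\varepsilon$ and $P^*\le p$.

### 4.2. Estimation and selection

We first express both directions in terms of the information rate.

**Lemma 4.4.**

*(i) Let Assumption 1 hold, and let $\mathcal P_\pm$ be nonempty and convex. If $I(\nu_+,\nu_-)>1/n$ for all pairs, then Algorithm 1, with a suitable policy and score, separates the families with error $\delta$ and budget $n(2+9\log(1/\delta))$.*

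*(ii) For every pair, every $|\eta|\le1/2$, and every procedure with a finite budget,*
$$\mathrm{KL}(P_{\bar\nu}\,\|\,P_{\nu_\eta})\le\eta^2I(\nu_+,\nu_-)\,\bar E[\text{number of steps}].$$

**Proof 4.4.** (i) Given a pair, take a policy with $\bar E M^2>\bar E\tau/n$ and truncate it at $\lfloor2n\rfloor$ steps. This lowers $\bar EM^2$ by at most $P_{\bar\nu}(\tau>2n)\le\bar E\tau/(2n)$. The truncated policy therefore has $\bar EM^2\ge\bar E\tau/(2n)$. With $\lambda=1/(8n)$ we have $\lambda\tau\le1/4$, so

$$\sqrt{1-M^2}\,e^{\lambda\tau}\le1-M^2/2+2\lambda\tau.$$

This gives (7). Apply Lemma 4.2 with $\lambda'=1/(9n)$.

(ii) Use (5) and the inequality $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$. Each $M_i$ is the posterior mean of a fair sign, so $\bar EM_i=0$. The divergence is thus at most $\eta^2\sum_i\bar EM_i^2$.

Whether scenario $i$ is drawn is independent of that scenario. Given that it is drawn, the procedure acts on it as a policy, with the other scenarios serving as random numbers. Hence $\bar EM_i^2\le I\,\bar E\tau_i$, where $\tau_i$ counts the steps spent on it. Sum over $i$. $\square$

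Tests are turned into estimates by bisection, as in Donoho & Liu (1991) and Juditsky & Nemirovski (2020). Suppose that $\rho(\nu)\in[l,l+u]$, and that the subsets $\{\rho\le y\}$ and $\{\rho>y\}$ of $\mathcal P$ are convex for all $y$. A *bisection step* tests $\{\rho\le l+u/3\}$ against $\{\rho>l+2u/3\}$. It then deletes the third of the interval on the rejected side. An empty set is rejected without sampling. The step can lose $\rho(\nu)$ only if $\nu$ belongs to one of the two sets and the test errs.

**Theorem 4.5.** *Let $\mathcal P$ be convex, let $\rho(\nu)=E_\nu\phi$ with $\phi$ bounded and measurable, let $0<\delta\le1/8$, and put $n=T/\log(1/\delta)$. Then*

$$\tfrac1{16}w(n)\le\varepsilon^*(T,\delta)\le6w(n),\qquad \tfrac18w(n/K)\le\varepsilon_K^*(T,\delta)\le Cw(n/K).$$

*The upper bounds require Assumption 1, and the lower bounds do not.*

**Proof 4.5.** *Lower bounds.* Suppose an event has probability at least $1/2$ under one measure and at most $\delta$ under another. Then the divergence of the first from the second is at least

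$$\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta. \tag{8}$$

Take a pair with $I\le1/n$ and $\rho(\nu_+)-\rho(\nu_-)=\gamma>0$. The risks of $\bar\nu$ and $\nu_{-1/4}$ differ by $\gamma/8$. By Lemma 4.4(ii), the divergence between their histories is at most $\frac1{16}\log(1/\delta)$. An estimator with accuracy below $\gamma/16$ would contradict (8).

For selection, take a pair with $I\le K/n$ and give every design the law $\bar\nu$. At least $K-1$ designs are selected with probability at most $1/2$. One of them receives at most $T/(K-1)\le2T/K$ steps in expectation. Change its law to $\nu_{-1/4}$.

Lemma 4.4(ii), with the other designs regarded as random numbers, bounds the divergence by $\frac18\log(1/\delta)$. A procedure with loss below $\gamma/8$ must now select this design with probability at least $1-\delta$. This again contradicts (8).

*Upper bound for estimation.* Put $n'=n/16$, take any $W>w(n')$, and let $u_j=3W(3/2)^j$. Start from an interval of length $u_J$ containing the range of $\rho$, and perform bisection steps $j=J,\dots,1$. At step $j$, the risks of the laws being tested differ by more than

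$$(3/2)^jW>w\big((4/9)^jn'\big),$$

by (6). Thus Lemma 4.4(i) applies with parameter $(4/9)^jn'$. Allowing error $2^{-j}\delta$ at step $j$, the total budget is at most

$$n'\sum_{j\ge1}(4/9)^j\big(2+9\log(2^j/\delta)\big)\le13n'\log(1/\delta)\le T.$$

With probability at least $1-\delta$, the final midpoint is within $3W/2$ of $\rho(\nu)$. Finally, $w(n')\le4w(n)$ by (6).

*Upper bound for selection.* We use a quantile version of the elimination scheme of Even-Dar, Mannor, & Mansour (2006). Suppose that an estimator has accuracy $\varepsilon_0$ with probability at least $7/8$. Put $y=\min_k\rho(\nu_k)+\varepsilon_0$, and let $p_k$ be the probability that an estimate for design $k$ is at most $y$. The best design has $p_k\ge7/8$. Every design with $p_k>1/8$ has loss at most $2\varepsilon_0$.

Put $\beta_r=7/8-\sum_{i=1}^r(2i)^{-2}$, which exceeds $1/8$. Run a knockout tournament, with a bye when necessary. In round $r$, compute $\lceil32r^4\log(2^{r+1}/\delta)\rceil$ fresh estimates for each survivor. A match is won by the design with the smaller empirical quantile at level $(\beta_{r-1}+\beta_r)/2$.

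Suppose one participant in a match has $p_k\ge\beta_{r-1}$. By Hoeffding's inequality, the winner has $p_k\ge\beta_r$ except with probability $2^{-r}\delta$. The final winner therefore has loss at most $2\varepsilon_0$ with probability at least $1-\delta$.

Round $r$ has at most $4K2^{-r}$ participants, so at most $CK\log(1/\delta)$ estimates are needed in total. Divide the budget equally among them, and apply the estimation bound and (6). $\square$

We next turn to two risk measures that are not expectations. For $0<p<1$, put $\kappa=1/(1-p)$ and

$$\mathrm{VaR}(\nu)=\inf\{y:\nu(Y^*\le y)\ge p\},\qquad \mathrm{CVaR}(\nu)=\min_tL_t(\nu),$$

where $L_t(\nu)=t+\kappa E_\nu(Y^*-t)_+$ (Rockafellar & Uryasev, 2002).

**Theorem 4.6.** *Let Assumption 1 hold, let $\mathcal P$ be convex, and suppose $0\le Y^*\le1$. Let $\rho$ be VaR or CVaR, let $0<\varepsilon<1$, and let $0<\delta\le1/8$. Let $N$ be the least budget with which each pair in $\mathcal P$ whose risks differ by more than $\varepsilon$ can be separated with error $\delta$, by a procedure that may depend on the pair. Put $\Lambda=3+\log(\kappa/\varepsilon)$. Then $T^*(\varepsilon/2,\delta)\ge N$, and*

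$$T^*(2\varepsilon,\delta)\le CN\Lambda\log\Lambda\ \ \text{for VaR},\qquad T^*(14\varepsilon,\delta)\le CN\Lambda^2\log\Lambda\ \ \text{for CVaR}.$$

**Proof 4.6.** An estimator with accuracy $\varepsilon/2$ separates every such pair, which gives the lower bound. For the upper bounds we may assume $1\le N<\infty$.

Call two convex families *admissible* if each pair from them can be separated with budget $N$ and error $\delta$. By Theorem 4.3, admissible families can be separated with error $\delta/J$ and budget $N(7+2\log_2J)$. By the union bound, it suffices to use $J=O(\Lambda)$ admissible tests for VaR and $J=O(\Lambda^2)$ for CVaR. We argue on the event that no test rejects a set containing $\nu$.

For VaR, the set $\{\rho\le y\}$ equals $\{\nu:\nu(Y^*\le y)\ge p\}$. Both it and its complement are convex. Bisection steps are admissible while the interval is longer than $3\varepsilon$. Return the midpoint once it is no longer so.

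For CVaR, the function $t\mapsto L_t(\nu)$ is convex and $\kappa$-Lipschitz, and has a minimizer in $[0,1]$. Put $e_t(\nu)=L_t(\nu)-\rho(\nu)$, which is convex in $\nu$. We first find $t$ with $e_t(\nu)\le5\varepsilon$ by repeatedly halving $[0,1]$.

At the current midpoint $t$, consider the convex sets

$$\mathcal A_d^\pm=\{\nu\in\mathcal P:L_{t\pm d}(\nu)<L_t(\nu)-2\varepsilon\},\qquad d\in\{1,\tfrac12,\tfrac14,\dots\},\ d\ge\varepsilon/\kappa.$$

We claim that $\mathcal A_d^+$ and $\mathcal A_{d'}^-$ are admissible. Take $\nu_+\in\mathcal A_d^+$ and $\nu_-\in\mathcal A_{d'}^-$. Convexity in $t$ gives $e_u(\nu_+)>2\varepsilon$ for $u\le t$, and $e_u(\nu_-)>2\varepsilon$ for $u\ge t$. Choosing $u$ to minimize $L_u(\bar\nu)$, we find

$$\rho(\bar\nu)-\tfrac12\big(\rho(\nu_+)+\rho(\nu_-)\big)=\tfrac12\big(e_u(\nu_+)+e_u(\nu_-)\big)>\varepsilon.$$

Thus $\bar\nu$ can be separated from $\nu_s$, for some sign $s$, with budget $N$ and error $\delta$. Now replace each requested scenario, with probability $1/2$, by an artificial scenario generated from the known law $\nu_s$. This maps $\nu_s$ to itself and $\nu_{-s}$ to $\bar\nu$, which proves the claim.

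List the nonempty sets of each sign. Repeatedly test one set from each list and discard the loser, until one list is empty. Keep the right half of the interval if the "$+$" list survives, and the left half otherwise. This takes $O(\Lambda)$ tests.

Suppose $e_t(\nu)>4\varepsilon$, and a minimizer lies to the right of $t$ at distance $d^*$. Then $4\varepsilon/\kappa<d^*\le1$. By convexity, $\nu\in\mathcal A_d^+$ for the dyadic $d\in(d^*/2,d^*]$. This set is never discarded, so we move right. The other direction is symmetric. If instead $e_t(\nu)\le4\varepsilon$, then $t$ remains an endpoint whichever half is kept.

The current interval therefore always meets the interval $\{u:e_u(\nu)\le4\varepsilon\}$. After $O(\Lambda)$ halvings its length is at most $\varepsilon/\kappa$, and its midpoint $t$ satisfies $e_t(\nu)\le5\varepsilon$.

Finally, restrict attention to the convex family $\{\nu\in\mathcal P:e_t(\nu)\le5\varepsilon\}$. On it, $L_t$ is affine with values in $[0,\kappa]$, and a difference above $6\varepsilon$ in $L_t$ implies a difference above $\varepsilon$ in $\rho$. Hence $O(\Lambda)$ admissible bisection steps locate $L_t(\nu)$ within $9\varepsilon$. The result is within $14\varepsilon$ of $\rho(\nu)$. $\square$

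### 4.3. The optimal error in closed form

We now take $\rho=P^*$ and $\mathcal P=\mathcal P_H$ in the margin model. We begin with the upper bound.

**Lemma 4.7.** *For every $\nu\in\mathcal P_H$, Algorithm 2 has root mean squared error at most $25\Psi_H(n)$ and takes at most $3000n$ steps in expectation.*

**Proof 4.7.** For $u\in(2^{-\ell-1},2^{-\ell}]$ we have $D(q(u))\ge D_\ell$. Hence $S\le2\Psi_H(n)$. For $1\le\ell\le J$ we have $2^{-\ell}>S$, so $D_\ell<n$ and $D_\ell\le4^\ell S^2n$.

Let $Z_j$ be the output of SCREEN($j$), and let $r_\ell$ be the probability that it reaches stage $\ell$. Here $r_{j+1}$ is the probability of passing every stage. By Hoeffding's inequality, a majority at stage $\ell$ errs with probability at most $4^{-(j-\ell+1)}$.

A scenario with $|\Delta|\ge h_\ell$ passes stage $\ell$ only if a majority errs. Also, $\nu(|\Delta|<h_\ell)\le2^{-\ell}$. Thus $r_{\ell+1}\le2^{-\ell}+r_\ell/4$, and by induction $r_\ell\le4\cdot2^{-\ell}$.

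An incorrect return at a stage also requires a majority to err. Consequently,

$$P\big(Z_j\ne\mathbb I_{\{\Delta>0\}}\big)\le r_{j+1}+\sum_{\ell=1}^jr_\ell4^{-(j-\ell+1)}\le4\cdot2^{-j}.$$

The expected cost of SCREEN($j$) is at most $\sum_\ell24(j-\ell+1)r_\ell D_\ell\le96W_j$. Since $W_j\ge1/2$, one sample of $Z_j-Z_{j-1}$ costs at most $194W_j$ in expectation, including the draw. Its second moment is at most $12\cdot2^{-j}$.

By subadditivity of the square root,

$$\sum_{j=1}^J\sqrt{2^{-j}W_j}\le\sum_{\ell=1}^J2^{-\ell}\sqrt{D_\ell}\sum_{i\ge0}\sqrt{(i+1)2^{-i}}\le7S\sqrt n.$$

The variance of the estimator is therefore at most $84S^2$. Its mean is $EZ_J$, so its bias is at most $4\cdot2^{-J}\le8S$. This proves the error bound.

Finally, $W_j\le4\cdot2^jS^2n$, and $2^JS<1$ if $J\ge1$. Hence $\sum_jW_j\le8n$. Including the rounding of $n_j$, the expected cost is at most $194(7n+8n)$. $\square$

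For the lower bound, no explicit hard instances are needed. Lemma 4.4 supplies them at every resolution.

**Theorem 4.8.** *In the margin model, let $0<\delta\le1/8$ and $n=T/\log(1/\delta)$. Then*

$$\tfrac1{128}\Psi_{3H}(n)\le\varepsilon^*(T,\delta)\le C\Psi_H(n).$$

*The same bounds hold for $\varepsilon_K^*(T,\delta)$, with $n/K$ in place of $n$. The lower bounds require Assumption 1 for the class $\Theta$, and the upper bounds do not.*

*Under that assumption, if $H$ is uniform on $(0,1)$, then the function $B$ in (3) satisfies*

$$T^*(C\varepsilon,\delta)\le B(\varepsilon,\delta)\le T^*(c\varepsilon,\delta),\qquad0<\varepsilon<1.$$

**Proof 4.8.** *Upper bounds.* Run Algorithm 2 with parameter $cn$, and abort it at eight times the cost bound of Lemma 4.7. By the Markov and Chebyshev inequalities, its error is at most $C\Psi_H(n)$ with probability at least $3/4$. Take the median of $\lceil8\log(1/\delta)\rceil$ independent runs. For small enough $c$, these fit in the budget. For selection, use this estimator in the tournament of Proof 4.5.

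*A hard pair at one resolution.* Let $h>0$, and let $N$ be finite with $0<N\le D(3h)$. We claim that there are laws $\mu_\pm$, supported on $\{\pm\Delta\ge h\}$, with

$$I(\mu_+,\mu_-)\le15/N. \tag{9}$$

If $N\le15$, any laws with these supports will do. Suppose that $N>15$ and the claim fails. For $a\in h\mathbb Z$, fix the offset at $\alpha_0-a$. Consider the families of all laws on $\{v(\theta)\ge a+h\}$ and on $\{v(\theta)\le a-h\}$.

If either family is empty, no sampling is needed to separate them. Otherwise Lemma 4.4(i) separates them with error $1/4$ and budget $(2+9\log4)N/15<N$. For point masses, every scenario drawn is the same problem $\theta$. The resulting test can therefore be run on a single problem.

Every interval $[a',a'+3h]$ contains $[a-h,a+h]$ for some $a\in h\mathbb Z$. Hence $D(3h)<N$, a contradiction.

*Combining resolutions.* Put $N_\ell=\min\{D(3h_\ell),n\}$ and $\eta_\ell=\sqrt{N_\ell/(15n)}$. Let $\mu_{\ell,\pm}$ be the pair given by (9) for $h_\ell$ and $N_\ell$. Define $\nu_\pm$ by first drawing $u$ uniformly from $(0,1)$.

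- If $u>1/2$, use a fixed $\theta$ and the offset that makes $\Delta=q(u)$.
- If $u\in(2^{-\ell-1},2^{-\ell}]$, draw from $\frac{1\pm\eta_\ell}2\mu_{\ell,+}+\frac{1\mp\eta_\ell}2\mu_{\ell,-}$.

In both cases $|\Delta|\ge q(u)$, so $\nu_\pm\in\mathcal P_H$.

By Jensen's inequality, revealing $u$ can only increase $\bar EM^2$. Given $u>1/2$, the posterior mean is zero. Given level $\ell$, it is $\eta_\ell$ times the posterior mean for the pair $\mu_{\ell,\pm}$. Therefore

$$I(\nu_+,\nu_-)\le\sup_\ell15\eta_\ell^2/N_\ell=1/n.$$

On the other hand, $q(u)\ge h_\ell$ for $u\in(2^{-\ell},2^{-\ell+1})$, and $D$ is nonincreasing. Thus

$$P^*(\nu_+)-P^*(\nu_-)=\sum_{\ell\ge1}2^{-\ell-1}\eta_\ell\ge\frac{\Psi_{3H}(n)}{2\sqrt{15}}.$$

It follows that $w(n)\ge\Psi_{3H}(n)/8$ for every $n$. The lower bounds of Theorem 4.5 now apply.

*The budget formula.* For uniform $H$, a change of variables gives $\Psi_{3H}\ge\Psi_H/3$. Monotonicity of $D$ gives

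$$\Psi_H(n)=\min_{0\le t\le1}\Big\{t+n^{-1/2}\int_t^1\sqrt{D(h)}\,dh\Big\}.$$

If $T\ge B(\varepsilon,\delta)$, the choice $t=\varepsilon$ yields $\Psi_H(n)\le2\varepsilon$. Conversely, $\Psi_H(n)\le\varepsilon$ forces the minimizer to satisfy $t\le\varepsilon$, and hence $T\ge B(\varepsilon,\delta)$. $\square$

## 5. Examples

We evaluate (3) for three classes. In each, $H$ is uniform on $(0,1)$, the noise is standard normal, $\delta\le1/8$, and $\varepsilon$ is sufficiently small. Assumption 1 holds for all three. To bound $D$ from below, we use the fact that a test with error $1/4$ needs divergence at least $\frac12\log3$.

### 5.1. Example 1: Finitely many decisions

Let there be $k\ge2$ decisions with means in $[0,1]$, and let the best lead all others by at least a known $\Gamma\in[0,1/8]$. For $h\le1/2$,

$$D(h)\asymp k(\Gamma+h)^{-2}+h^{-2}.$$

For the upper bound, apply the tournament of Proof 4.5 to negated sample means to find a decision within $\max(\Gamma,h)/2$ of the best. Then estimate its mean to accuracy $h/4$. For the lower bound, start from the means $(\Gamma,0,\dots,0)$. Raise either the first mean to $\Gamma+h$, or the least sampled other mean to $2\Gamma+h$.

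Theorem 4.8 gives

$$T^*(\varepsilon,\delta)\asymp\varepsilon^{-2}\Big(k\log^2\frac1{\Gamma+\varepsilon}+\log^2\frac1\varepsilon\Big)\log\frac1\delta.$$

This is the infinite-scenario version of the problem of Wang et al. (2023). There is no factor $\log k$. A fixed positive lead also keeps $k$ from multiplying the term $\log^2(1/\varepsilon)$.

### 5.2. Example 2: Lipschitz objectives

Let $\Theta$ consist of the 1-Lipschitz functions from $[0,1]^d$ to $[0,1]$. Here constants may depend on $d$. Applying Example 1 on a grid gives $D(h)=O(h^{-d-2})$. Comparing the zero function with cones of height $h$ on disjoint supports gives a matching lower bound. Hence

$$T^*(\varepsilon,\delta)\asymp\varepsilon^{-d-2}\log(1/\delta).$$

At fixed confidence, estimating the risk costs the same order as one threshold test in one scenario. Elfverson et al. (2016) found the corresponding upper bound for deterministic solvers.

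### 5.3. Example 3: Linear objectives

Let the objective be $\langle\theta,x\rangle$, with $\theta$ and $x$ in the Euclidean unit ball of $\mathbb R^d$. Then $v(\theta)=\|\theta\|$, and $D(h)\asymp d/h^2$ for $h\le1$. This one-scenario rate is known from linear bandits (Maiti, Xu, & Jamieson, 2026). We give the short argument.

For the lower bound, compare $\theta=0$ with $h$ times the least explored coordinate vector.

For the upper bound, we may assume $a\ge0$ and $u=a+h\le1$. Choose $x$ uniformly from $\{\pm d^{-1/2}\}^d$, and take two independent sample means of $\lceil d/u^2\rceil$ replications at $x$. Their product, multiplied by $d$, has mean $\|\theta\|^2$ and second moment at most $3(\|\theta\|^2+u^2)^2$. Average $\lceil192u^2/h^2\rceil$ copies and compare the result with $(a^2+u^2)/2$. By Chebyshev's inequality, this is an $(a,h)$-test.

Therefore

$$T^*(\varepsilon,\delta)\asymp d\,\varepsilon^{-2}\log^2(1/\varepsilon)\log(1/\delta).$$

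Finding a good decision is much harder. Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. After $N$ replications, the divergences for flipping single signs sum to at most $2N/d$. By Assouad's argument, the expected fraction of signs guessed correctly is at most $(1+\sqrt N/d)/2$. A decision with value $0.95$ has at least $90\%$ of its signs correct, so finding one with probability $3/4$ requires $N\ge d^2/10$.

For fixed $\varepsilon$ and $\delta$ and large $d$, the entire risk estimate thus costs less than solving one second-stage problem to accuracy $0.05$ in the worst case.

## 6. Conclusions

For i.i.d. black-box scenarios, a totally bounded simulator, and convex families of scenario laws, two-stage risk assessment reduces to experiments on a single scenario. Coordinating the scenarios can at most double the worst-case error exponent of a test. The same reduction gives the minimax errors for exceedance probabilities and first-stage selection. In the margin model, these errors depend on the second stage only through the cost of a threshold test, up to constant factors in the error and the resolution. This gives a precise form to the observation of Wang et al. (2023) that the second stage need not be solved in full.

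Several questions remain. The policy in Theorem 4.3 comes from a saddle point, and we give no efficient way to compute it. Algorithm 2 is explicit, but it needs the margin bound and the tests as inputs, and its constants have not been tuned. We do not know whether the factor two in the error exponent can be attained, or how much of the logarithmic overhead in Theorem 4.6 is necessary. Finally, our guarantees are worst-case, so they leave room for coordinated rules to do better on particular scenario laws.
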